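# Simultaneously Optimal Confidence Sequences in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how tight a confidence sequence for the *Average Treatment Effect* can be when the experimenter also chooses the assignment policy. For bounded outcomes and arbitrary contexts, we first find the best one-sided bound attainable at sample size $s\log(1/\alpha)$ as $\alpha\to0$. The optimal policy changes with $s$, which suggests that early and late tightness must be traded against each other. We show that after an explicit burn-in there is no such trade-off. One procedure, with no knowledge of the distribution and no smoothness or overlap assumptions, attains the optimum at all sample sizes simultaneously. In contrast, confidence sequences built from test supermartingales cannot in general attain it even at two sample sizes, whatever their policy. We also determine two sharp constants for experiments without contexts. If no burn-in is allowed, the worst-case price of simultaneity is a factor $4/3$ in sample size. If the Neyman allocation abandons one arm, supermartingale methods pay twice the necessary cost of sampling that arm.

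## 1 Introduction

A/B tests are often monitored continuously and stopped at a time that nobody chose in advance. Inference then rests on a *confidence sequence* (CS). A lower CS for the Average Treatment Effect (ATE) $\theta_0$ is a sequence $(L_t)$ with
$$\mathbb P(\forall t\in\mathbb N^+,\ L_t\le\theta_0)\ge1-\alpha. \tag{1}$$
The guarantee concerns all times at once, and we would like the CS to be tight at all times too. For example, the sponsor of a trial may first want to show that a treatment has some benefit, and later that the benefit is large. The two goals call for different allocations of subjects, but only one trial will be run.

Cook, Mishler and Ramdas (2024) built betting CSs from the Adaptive Augmented IPW (A2IPW) estimator of Kato et al. (2020). Their policy is an estimated Neyman allocation, truncated to $[1/k_t,1-1/k_t]$. In their simulations, heavy truncation is better early and light truncation is better late. They proposed optimizing the policy for finite-time inference, in particular by minimizing a lower bound on the width of the CS. We solve the one-sided, small-$\alpha$ form of this problem, and determine when their trade-off is unavoidable.

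The closest optimality results concern a single target. The efficiency bounds of Hahn et al. (2011), Armstrong (2022) and Li and Simchi-Levi (2026) describe the variance at the end of an experiment. For one stream of observations, Shekhar and Ramdas (2023) bounded the width of a CS from below. Deep et al. (2025) found the exact limiting width of an interval when $t$ is proportional to $\log(1/\alpha)$, and we adopt their scaling. For two arms, Deep et al. (2024) gave an asymptotically optimal adaptive experiment for an interval of *prescribed* width. Optimal sampling for a *prescribed* testing or identification problem goes back to Chernoff (1959); see Garivier and Kaufmann (2016), Sandoval et al. (2026) and Degenne and Serré (2026).

Our question is whether one experiment can match the best experiment for every target. It is analogous to successive refinement in source coding (Equitz and Cover, 1991). Our contributions are:

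- **The benchmark:** We give a formula for the best lower bound at each time, over all policies and all valid CSs (Theorem 1).
- **Simultaneous optimality:** One procedure attains this benchmark at all times after a burn-in (Theorem 3). It uses the A2IPW capital process with the known propensity scores replaced by *empirical* ones (Theorem 2). Without contexts and without a burn-in, the sharp price is $4/3$ (Theorem 4).
- **Limits of betting:** No CS that inverts test supermartingales has the property in Theorem 3 (Theorem 5). When the Neyman allocation is degenerate, we find the sharp loss of such CSs and an optimal truncation schedule (Theorem 6).

Coverage is exact for every $\alpha$. All optimality statements are asymptotic as $\alpha\to0$.

## 2 Problem Setting and Fixed-Time Limits

### 2.1 Experimental Process

The triples $(X_t,Y_t(0),Y_t(1))$ are iid with law $P$ on $\mathcal X\times[0,1]^2$, where $\mathcal X$ is a standard Borel space. "Without contexts" means that $\mathcal X$ is a single point. After seeing $X_t$, the experimenter draws $A_t\in\{0,1\}$ from a policy $\pi_t(\cdot\mid X_t)$ and observes $Y_t(A_t)$. The policy may depend on the history $\Omega_{t-1}$. We write $\theta(Q)=\mathbb E_Q[Y(1)-Y(0)]$, $\theta_0=\theta(P)$ and
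$$N=\log(1/\alpha).$$

A *procedure* specifies, for each $\alpha$, a policy and an adapted sequence $(L_t)$ that satisfies (1) under every law on $\mathcal X\times[0,1]^2$. By taking running maxima we may assume that $L_t$ is nondecreasing. A procedure *attains $\theta'$ at time $s$* under $P$ if, for every $\epsilon>0$,
$$\mathbb P(L_{\lfloor sN\rfloor}>\theta'-\epsilon)\to1\quad\text{as }\alpha\to0.$$
Our impossibility results apply even to procedures tuned to $P$. Upper CSs are obtained by exchanging the arms.

**Additional notation:** Let $v(a,x)=\mathrm{Var}(Y(a)\mid x)$ and $\theta_0(x)=\mathbb E[Y(1)-Y(0)\mid x]$. The semiparametric variance bound under the Neyman allocation is
$$\sigma_*^2=\mathbb E\Big[\big(\sqrt{v(0,X)}+\sqrt{v(1,X)}\big)^2\Big]+\mathrm{Var}(\theta_0(X)).$$
Put $Z(1)=Y(1)$, $Z(0)=1-Y(0)$ and $Z_t=Z_t(A_t)$, so that $1+\theta_0=\mathbb E[Z(0)+Z(1)]$.

We call $P$ *regular* if $X$ has finite support and $0<\mathbb P(Z(a)=0\mid x)<1$ for both arms and every $x$ in the support. The main example is a nondegenerate binary outcome with finitely many strata.

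### 2.2 The Best Bound at a Fixed Time

For a *shift* $b\ge0$, define the geometric mean $G_a(b,x)=\exp\mathbb E[\log(Z(a)+b)\mid x]$. For $c>0$, set
$$H(c,x)=\max_{b_0+b_1=c,\ b_a\ge0}\{G_0(b_0,x)+G_1(b_1,x)\},\qquad \Phi(c)=\exp\mathbb E[\log H(c,X)].$$
Our benchmark is
$$\ell(s)=\ell(s;P)=\sup_{c>0}\{e^{-1/s}\Phi(c)-c\}-1. \tag{2}$$
We have $c\le H\le c+2$ and $\Phi(c)\le c+1+\theta_0$, so $-1\le\ell\le\theta_0$. The function $\ell$ is nondecreasing. It is convex in $e^{-1/s}$, and hence continuous.

**Theorem 1 (Fixed-Time Limit).** *Let $s>0$.*

*(a) For every $P$, every procedure and every $\epsilon>0$, we have $\mathbb P(L_{\lfloor sN\rfloor}>\ell(s)+\epsilon)\to0$.*

*(b) Some procedure, depending on $s$, attains $\ell(s)$ at time $s$ under every $P$.*

*(c) If $s\ge1$, then $|\theta_0-\ell(s)-\sigma_*\sqrt{2/s}|\le C/s$ for an absolute constant $C$.*

The proof is in Appendix B. Without contexts, (2) combines the dual formula of Honda and Takemura (2010) with the equalization of the two arms' divergences in Kaufmann et al. (2014). With contexts, the outer geometric mean accounts for the unknown law of $X$.

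For regular $P$, the maximizing $c$ and shifts $b_a(x)$ are unique. The allocation that is optimal for time $s$ is
$$\pi^*_s(a\mid x)=\frac{G_a(b_a(x),x)}{G_0(b_0(x),x)+G_1(b_1(x),x)}. \tag{3}$$
It tends to the Neyman allocation as $s\to\infty$, but in general it varies with $s$.

## 3 Simultaneously Optimal Anytime-Valid Inference

### 3.1 Confidence Sequences with Empirical Propensity Scores

A *shift vector* is a pair of positive functions $b=(b_0,b_1)$ on $\mathcal X$ whose sum is a constant $c(b)$. Shifts also describe A2IPW betting. Let $h_t$ be the A2IPW score with regression estimate $\hat f$, and put $g_1=\hat f(1,\cdot)$ and $g_0=1-\hat f(0,\cdot)$. For the bet $\lambda=1/(1+\theta'+c)$, the capital is multiplied by
$$1+\lambda(h_t-\theta')=\frac{Z_t+b_{A_t}(X_t)}{\pi_t(A_t\mid X_t)(1+\theta'+c)},\qquad b_a=\pi_t(a\mid\cdot)(g_0+g_1+c)-g_a.$$
We hold the shifts fixed and change the denominator. Let $\hat\pi_t(a\mid x)$ be the fraction assigned to arm $a$ among those of the first $t$ subjects who have context $x$.

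**Theorem 2 (Empirical-Propensity CS).** *Let $\mathcal X$ be finite and let $\mathcal B$ be a finite set of shift vectors. Under any policy,*
$$L_T=\max_{t\le T}\ \max_{b\in\mathcal B}\left\{\left(\frac{\alpha}{|\mathcal B|}\prod_{i=1}^t\frac{Z_i+b_{A_i}(X_i)}{\hat\pi_t(A_i\mid X_i)}\right)^{1/t}-c(b)-1\right\}$$
*is a $(1-\alpha)$ lower CS for $\theta_0$.*

The proof is in Appendix C. It maximizes out a nuisance parameter, as in universal inference (Wasserman et al., 2020) and the stratified tests of Spertus et al. (2024). The result is an e-process, which need not be a supermartingale. The benefit of estimating a known propensity score recalls Hirano et al. (2003). Here the benefit is that the bound depends on the policy only through the *cumulative* allocation.

### 3.2 One Experiment for All Times

**Theorem 3 (Simultaneous Optimality).** *There is a single procedure that, under every $P$ with $\sigma_*>0$, attains $\ell(s)$ at every time $s>114/\sigma_*^2$. Consequently, for every $s_0>114/\sigma_*^2$,*
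$$\sup_{t\ge s_0N}|L_t-\ell(t/N)|\xrightarrow{p}0.$$
*Without contexts, under every $P$, the procedure also attains $\ell(s)$ at every time $s$ with $\ell(s)>0$.*

The proof is in Appendix D. The key fact is that the optimal experiments are *nested*. Although the proportions $\pi^*_s(a\mid x)$ move, the sample sizes $s\,\pi^*_s(a\mid x)$ are nondecreasing in every arm and context after the burn-in. We can therefore assign treatment with probability $\partial_s\{s\,\pi^*_s(1\mid x)\}$. Then the data collected so far are, to first order, always those of the optimal experiment for the current sample size.

The burn-in ends when $\theta_0-\ell(s)$ is of order $\sigma_*^2$. Without contexts, it is over by the time a positive effect can be certified. We have not optimized the constant 114.

### 3.3 The Price of Early Times

Some burn-in is necessary. Without contexts, we can say exactly what it costs to remove it.

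**Theorem 4 (Sharp Price of Simultaneity).** *Assume there are no contexts.*

*(a) There is a procedure that attains $\ell(s)$ at time $4s/3$, for every $s>0$ and under every $P$.*

*(b) For every $\gamma<4/3$, there are $P$ and $s_1<s_2$ such that no procedure attains $\ell(s_i)$ at time $\gamma s_i$ for both $i=1,2$.*

The proof is in Appendix E. The examples in (b) have effects close to $-1$. By Theorem 3, any example must have $\ell(s_1)\le0$.

## 4 Limits of Betting Confidence Sequences

We call a procedure a *betting procedure* if, for each $\theta'\in[-1,1]$, there is a nonnegative process $M(\theta')$ with $M_0(\theta')=1$ such that:

- $M(\theta')$ is a supermartingale for $(\Omega_t)$ under every law with ATE $\theta'$;
- $L_t>\theta'$ implies $\max_{i\le t}M_i(\theta')\ge1/\alpha$.

This class contains the lower endpoints of the Hedged and Pr-PI CSs of Cook et al. (2024), under any policy and any valid choice of regression estimates, bets and truncation schedule.

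### 4.1 Two Sample Sizes

**Theorem 5 (Betting Forces a Trade-Off).** *Let $P$ be regular, and let $s_1<s_2$ satisfy $\pi^*_{s_1}\ne\pi^*_{s_2}$. No betting procedure attains both $\ell(s_1)$ at time $s_1$ and $\ell(s_2)$ at time $s_2$.*

*In particular, consider nondegenerate binary outcomes without contexts, with $\mathbb EY(0)+\mathbb EY(1)\ne1$. No betting procedure attains $\ell$ throughout any open interval of times.*

The proof is in Appendix F. A supermartingale remains valid when nature switches between null laws during the experiment. This is the fork-convexity observation of Ramdas et al. (2022). It forces an optimal betting procedure to use approximately $\pi^*_s$ in almost every round before time $s$. A general procedure needs $\pi_s^*$ only on average. The gain in Theorem 3 thus relies on the subjects being identically distributed.

### 4.2 Optimal Truncation

Theorem 5 is qualitative. We now compute the loss in a case where truncation is always active, because the Neyman allocation assigns nobody to control.

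**Theorem 6 (Sharp Cost of Betting).** *Assume there are no contexts, $Y(0)=1-z$ almost surely for some $z\in(0,1]$, and $\mathrm{Var}(Y(1))=\sigma^2>0$.*

*(a) If $\gamma<1$, no betting procedure attains $\ell(s)-\gamma z/s$ at all sufficiently large times $s$.*

*(b) If $\gamma>1$, some betting procedure tuned to $P$ does so. It assigns control with probability $1/k_t$, where*
$$k_t\sim\frac{\sigma}{z}\sqrt{\frac{t}{2\log(1/\alpha)}}\qquad\text{as }t/\log(1/\alpha)\to\infty.$$

The proof is in Appendix G. Compared with the one-sample bound available when the control mean is known, $\ell(s)$ loses $z/s+O(s^{-2})$. A betting procedure that is tight at all large times loses $2z/s$.

The factor two has a simple source. The optimal cumulative share of controls is some $p(s)\propto s^{-1/2}$. The nested design maintains this share with the propensity $\partial_s\{sp(s)\}\approx p(s)/2$. But a bet tuned to time $s$ keeps the capital nonnegative only if the current propensity is at least about $p(s)$.

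## 5 Conclusion

After a burn-in, the trade-off between early and late tightness is a property of supermartingale methods, and a CS with empirical propensity scores removes it. Three questions remain open. We have optimized one endpoint, and the best policy for the total width of a two-sided CS may differ. We do not know the analogue of $4/3$ with contexts. Finally, our construction uses a pilot sample and a grid of shifts, and we have not studied its performance at conventional values of $\alpha$.

## References

- Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. Preprint.
- Cartwright, D. and Field, M. (1978). A refinement of the arithmetic mean–geometric mean inequality. *Proc. Amer. Math. Soc.*
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.*
- Cook, T., Mishler, A. and Ramdas, A. (2024). Semiparametric efficient inference in adaptive experiments. arXiv:2311.18274.
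- Deep, V., Bassamboo, A. and Juneja, S. (2024). Asymptotically optimal and computationally efficient average treatment effect estimation in A/B testing. *ICML*.
- Deep, V., Bassamboo, A. and Juneja, S. (2025). Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126.
- Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- Equitz, W. and Cover, T. (1991). Successive refinement of information. *IEEE Trans. Inform. Theory*.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econom. Statist.*
- Hirano, K., Imbens, G. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*.
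- Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Kato, M., Ishihara, T., Honda, J. and Narita, Y. (2020). Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.
- Kaufmann, E., Cappé, O. and Garivier, A. (2014). On the complexity of A/B testing. *COLT*.
- Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
- Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*
- Sandoval, R., Waudby-Smith, I. and Jordan, M. (2026). Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925.
- Shekhar, S. and Ramdas, A. (2023). On the near-optimality of betting confidence sets for bounded means. Preprint.
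- Spertus, J., Sridhar, M. and Stark, P. (2024). Sequential stratified inference for the mean. Preprint.
- Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *PNAS*.

## A Auxiliary Lemmas and Proofs

### A.1 Change of Measure

Call $Q$ a *null for $\theta'$* if $\theta(Q)\le\theta'$ and, for each $a$, the $P$-law of $(X,Z(a))$ has a bounded density $g_a$ with respect to its $Q$-law. The Kullback–Leibler divergence of one observation under a policy $\pi$ is
$$K(\pi,Q)=\mathbb E\sum_a\pi(a\mid X)\log g_a(X,Z(a))\ge0.$$
We specify $Q$ through the law of $X$ and the two conditional laws of $Z(a)$. Their coupling plays no role.

**Lemma 1.** *Let $\mathcal Q$ be a finite set of nulls for $\theta'$, let $T=\lfloor sN\rfloor$, and let $\epsilon>0$. Every procedure satisfies*
$$\mathbb P\Big(L_T>\theta',\ \min_{Q\in\mathcal Q}\sum_{t\le T}K(\pi_t,Q)<(1-\epsilon)N\Big)\to0. \tag{4}$$
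*If $\theta'<\theta_0$, every betting procedure satisfies*
$$\mathbb P\Big(L_T>\theta',\ \sum_{t\le T}\min_{Q\in\mathcal Q}K(\pi_t,Q)<(1-\epsilon)N\Big)\to0. \tag{5}$$

*Proof.* For a predictable sequence $Q_t\in\mathcal Q$, let $S_t=\sum_{i\le t}\log g^{Q_i}_{A_i}(X_i,Z_i)$. Each $\log g_a$ is square integrable under $P$, because it is bounded above and $\mathbb E[1/g_a]\le1$. Doob's inequality gives
$$\max_{t\le T}\Big|S_t-\sum_{i\le t}K(\pi_i,Q_i)\Big|=o_{\mathbb P}(N). \tag{6}$$
If $Q_t\equiv Q$, then $S_T$ is the log likelihood ratio. Coverage under $Q$ yields
$$\mathbb P\big(L_T>\theta',\ S_T\le(1-\epsilon/2)N\big)\le\alpha e^{(1-\epsilon/2)N}\to0.$$
Together with (6) and a union bound, this proves (4).

For (5), replace each $Q$ by the mixture of $Q$ and $P$ whose ATE is exactly $\theta'$. By convexity this does not increase $K$. Let $Q_t$ minimize $K(\pi_t,\cdot)$, and write $M=M(\theta')$. The $P$-law of the history is absolutely continuous with respect to each $Q$-law. Hence, $P$-almost surely,
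$$\mathbb E[M_te^{-(S_t-S_{t-1})}\mid\Omega_{t-1}]\le\mathbb E_{Q_t}[M_t\mid\Omega_{t-1}]\le M_{t-1}.$$
Apply Ville's inequality to $M_te^{-S_t}$. With probability tending to one, $\log M_t\le S_t+\epsilon N/2$ for all $t$. On this event, $L_T>\theta'$ forces $\max_{t\le T}S_t\ge(1-\epsilon/2)N$. Now use (6) and $K\ge0$. ∎

### A.2 Tilted Laws

Fix $a$ and $x$, and take expectations conditionally on $x$. For $b>0$, define
$$m_a(b)=\frac1{\mathbb E[1/(Z(a)+b)]}\in[b,b+1],\qquad V_a=\frac{m_a(b)}{Z(a)+b},\qquad \rho_a(b)=\mathbb E[-\log V_a].$$
The *tilted law*, with density $V_a$, has mean $m_a(b)-b$. The divergence from the true law to the tilted law is $\rho_a(b)$. Differentiation gives
$$G_a'=G_a/m_a=e^{\rho_a},\qquad \rho_a'=-\mathrm{Var}(V_a)/m_a. \tag{7}$$
Thus $G_a$ is concave, with $1\le G_a'\le1+1/b$.

If $v(a,x)>0$, then $\rho_a'<0$, and a Taylor expansion gives $\rho_a(b)\sim v(a,x)/(2b^2)$ as $b\to\infty$. If also $\mathbb P(Z(a)=0\mid x)>0$, then $\rho_a(b)\to\infty$ as $b\to0$. This is because $m_a/b$ stays bounded while $G_a/b\to\infty$.

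**Lemma 2.** *Let $P$ be regular. The shifts attaining $H(c,x)$ are unique, positive, smooth and increasing in $c$. They satisfy $\rho_0(b_0)=\rho_1(b_1)=:\rho(c,x)$. Put*
$$m=m_0+m_1\in[c,c+2],\qquad \bar m=1/\mathbb E[1/m],\qquad W=\bar m/m,\qquad \kappa=\mathbb E[-\log W].$$
*Then $H'/H=1/m$, and $r(c):=\log\Phi'(c)$ satisfies*
$$r=\mathbb E\rho+\kappa,\qquad r'=\mathbb E[W\rho']-\mathrm{Var}(W)/\bar m. \tag{8}$$
*The maximizer in (2) is the unique solution of $r(c)=1/s$, and it increases with $s$. At this $c$,*
$$1+\ell(s)=\bar m-c>0,\qquad \pi^*_s(a\mid x)=m_a/m.$$
*The law $Q_s$ with context density $W$ and conditional densities $V_a$ has $\theta(Q_s)=\ell(s)$, and $K(\pi,Q_s)=1/s$ for every $\pi$.*

*Proof.* Each $\rho_a$ is a smooth decreasing bijection of $(0,\infty)$ with nonzero derivative. So the first-order conditions $\rho_0(b_0)=\rho_1(b_1)$ and $b_0+b_1=c$ have a unique solution, with the stated properties. By (7), $H=e^\rho m$ and $H'=e^\rho$. Hence $\Phi'=\Phi/\bar m$ and $m'=1-m\rho'$, which give (8).

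Thus $r'<0$. Also $r\ge\mathbb E\rho\to\infty$ as $c\to0$, and $0\le r\le\log(1+2/c)$. This identifies the maximizer, at which $e^{-1/s}\Phi=\bar m$. Finally, $1+\theta(Q_s)+c=\mathbb E[Wm]=\bar m$ and $K(\pi,Q_s)=\kappa+\mathbb E\rho$. Since $Q_s$ and $P$ have equivalent marginals for $(X,Z(a))$, we have $1+\theta(Q_s)>0$. ∎

### A.3 Following a Planned Allocation

For a fixed policy $\pi$, define
$$\ell(\pi,s;P)=\sup_b\left\{\exp\left(-\frac1s+\mathbb E\sum_a\pi(a\mid X)\log\frac{Z(a)+b_a(X)}{\pi(a\mid X)}\right)-c(b)\right\}-1, \tag{9}$$
where $b$ ranges over measurable shift vectors. Allowing zero shifts does not change the supremum. We have $\max_\pi\sum_a\pi_a\log(G_a/\pi_a)=\log(G_0+G_1)$, and the shifts attaining $H$ can be chosen measurably. Therefore
$$\ell(s;P)=\sup_\pi\ell(\pi,s;P). \tag{10}$$
For regular $P$, the supremum is attained at $\pi^*_s$.

A *plan* is a family of policies $(\bar\pi_s)_{s>0}$ such that $n_a(x,s)=s\,\bar\pi_s(a\mid x)$ is nondecreasing in $s$ for all $a,x$. We put $n_a(x,0)=0$.

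**Lemma 3.** *Suppose a plan $\bar\pi^R$ has been chosen for each regular law $R$. There are a procedure and random regular laws $\hat P$ such that, for every $P$ and every $s>0$,*
$$L_{\lfloor sN\rfloor}\ge\ell(\bar\pi^{\hat P}_s,s;\hat P)-o_{\mathbb P}(1),\qquad \ell(s;\hat P)\ge\ell(s;P)-o_{\mathbb P}(1),\qquad \sigma_*^2(\hat P)\xrightarrow{p}\sigma_*^2(P).$$

*Proof.* **Construction.** If $N<3$, use a fair coin and report $L_t=-1$. Otherwise let $j=\lceil\log N\rceil$. Fix nested partitions $\mathcal G_j$ of $\mathcal X$, with at most $j$ cells, that generate its $\sigma$-field. The procedure uses each context only through its cell, which we denote by $x$.

Assign the first $\lceil\sqrt N\rceil$ subjects by a fair coin. Round their values of $Z$ to multiples of $1/\lceil N\rceil$, and add two artificial observations, 0 and 1, to each arm in each cell. Let $\hat P$ have the cell frequencies and conditional laws of this augmented sample. It is regular and takes finitely many values, so the choice of plan is measurable.

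After the pilot, follow the plan for $\hat P$ by setting
$$\pi_t(a\mid x)=N\{n_a(x,t/N)-n_a(x,(t-1)/N)\}.$$
Apply Theorem 2 to the actual observations, with $\mathcal B$ the set of shift vectors whose entries lie in $D=\{1/j,2/j,\dots,j\}$. This is a valid procedure, and $\log|\mathcal B|=O(j\log j)=o(N)$.

**Concentration.** Let $\phi$ range over the functions $1$, $z$, $z^2$ and $\log(z+b)$ for $b\in D$, together with any fixed finite set of Lipschitz functions. Their number, suprema and Lipschitz constants are polynomial in $j$. Put $\mu(x,a,\phi)=\mathbb E[\mathbb 1\{X\in x\}\phi(Z(a))]$, and let $\hat\mu$ be its analogue under $\hat P$.

Let $S(x,a,\phi)$ be twice the average of $\mathbb 1\{X\in x,A=a\}\phi(Z)$ over the augmented pilot. Hoeffding's inequality gives $\max|S-\mu|=O_{\mathbb P}(j^CN^{-1/4})$ for a constant $C$. Since $\hat\mu=\hat P(x)S(x,a,\phi)/S(x,a,1)$, we have
$$|\hat\mu-S|\le|\hat P(x)-S(x,a,1)|\sup|\phi|.$$
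As $\hat P(x)$ is the average of $S(x,0,1)$ and $S(x,1,1)$, it follows that $\max|\hat\mu-\mu|=o_{\mathbb P}(N^{-1/5})$.

Let $T=\lfloor sN\rfloor$. The average of $\pi_1,\dots,\pi_T$ is $\bar\pi^{\hat P}_s+O(N^{-1/2})$. Azuma's inequality then gives, uniformly in $x,a,\phi$,
$$\frac1T\sum_{t\le T}\mathbb 1\{X_t\in x,A_t=a\}\phi(Z_t)=\bar\pi^{\hat P}_s(a\mid x)\hat\mu(x,a,\phi)+o_{\mathbb P}(N^{-1/5}). \tag{11}$$

**First claim.** In terms of the empirical frequencies $f_{xa}$ and $f_x=f_{x0}+f_{x1}$,
$$\frac1T\sum_{t\le T}\log\hat\pi_T(A_t\mid X_t)=\sum_{x,a}f_{xa}\log f_{xa}-\sum_xf_x\log f_x.$$
The function $u\log u$ is $\tfrac12$-Hölder on $[0,1]$, and there are $O(j)$ terms. By (11), the logarithm of the $T$-th root in Theorem 2 therefore differs by $o_{\mathbb P}(1)$ from the exponent in (9) for $(\bar\pi_s^{\hat P},\hat P)$, uniformly over $\mathcal B$.

The exponential in (9) is at most $e^{-1/s}(c+2)$, and the supremum is nonnegative. So only $c\le2s$ matters. Given such a $b$, put $c'=(\lceil jc\rceil+1)/j$, $b_1'=\lceil jb_1\rceil/j$ and $b_0'=c'-b_1'$. For large $j$ we have $b'\in\mathcal B$, $b'\ge b$ and $c'\le c+2/j$. The first claim follows.

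**Second claim.** Choose $\pi$ and $b$ that nearly attain (10). Adding a small constant to both shifts makes the integrand in (9) bounded. By martingale convergence, we may then replace $\pi$ and $b$ by their conditional expectations given a fixed $\mathcal G_{j_0}$, at arbitrarily small cost. By the bound on $\hat\mu-\mu$, the value of this fixed pair under $\hat P$ converges to its value under $P$.

**Third claim.** By martingale convergence, $\sigma_*^2$ computed from the $\mathcal G_j$-coarsening of $P$ tends to $\sigma_*^2(P)$. The cell probabilities are estimated consistently in $\ell_1$. The first two conditional moments are estimated uniformly consistently on cells of mass at least $j^{-2}$. The remaining cells have total mass at most $1/j$. ∎

## B Proof of Theorem 1

### B.1 Parts (a) and (b)

Part (b) is Lemma 3 with the constant plan equal to $\pi^*_s$ for each regular law.

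For (a), choose $0<r<1/s$ and $\eta>0$ with $\ell(1/r)+2\eta\le\ell(s)+\epsilon$. We construct a null for $\ell(s)+\epsilon$ with $K(\pi,Q)\le r$ for all $\pi$. Since $sr<1$, (4) then gives the result.

In this subsection, define $H$ and $\Phi$ for $c\ge2\eta$ with both shifts restricted to be at least $\eta$. This can only decrease them. The function $H(\cdot,x)$ is concave. If a maximizing shift has $b_a>\eta$, varying that shift gives a smooth function that touches $H$ from below, so $H'=G_a'(b_a)$. At $c=2\eta$, the right derivative is $\max_aG_a'(\eta)$. In all cases $G_a'(b_a)\le H'$, with equality unless $b_a=\eta$.

Let $c$ maximize $e^{-r}\Phi(c)-c$, and let $b_a(x)$ be measurable maximizing shifts. Then $\omega:=e^{-r}\Phi'(c)\le1$, with equality unless $c=2\eta$.

Under $Q$, give $X$ the density $(H'/H)(\Phi/\Phi')$ with respect to its true law. Given $x$, give $Z(a)$ the density
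$$\frac{\omega\,G_a(b_a,x)}{H'(c,x)\,(z+b_a)}$$
with respect to its true law. This has total mass $\omega G_a'/H'\le1$. Place the remaining mass at zero. There is remaining mass only if $b_a=\eta$, so
$$\mathbb E_Q[Z(a)+b_a\mid x]\le\omega G_a/H'+\eta.$$
Summing over $a$ and integrating gives $1+\theta(Q)+c\le e^{-r}\Phi(c)+2\eta$. Hence $\theta(Q)\le\ell(s)+\epsilon$. Moreover,
$$g_a(x,z)\le e^r\cdot\frac{H(c,x)}{\Phi(c)}\cdot\frac{z+b_a(x)}{G_a(b_a(x),x)},$$
which is bounded. The logarithm of the second factor has mean zero. That of the third has mean zero given $x$. Therefore $K(\pi,Q)\le r$. ∎

### B.2 Part (c)

We use the inequality of Cartwright and Field (1978): if $0<u_1\le U\le u_2$, then
$$\frac{\mathrm{Var}(U)}{2u_2}\le\mathbb EU-\exp\mathbb E\log U\le\frac{\mathrm{Var}(U)}{2u_1}.$$
Let $S(x)=(\sqrt{v(0,x)}+\sqrt{v(1,x)})^2\le1$. Apply the inequality to each $Z(a)+b_a$. Using Cauchy–Schwarz for the lower bound and $b_a\propto\sqrt{v(a,x)}$ for the upper bound, we get
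$$\frac{S(x)}{2(c+2)}\le c+1+\theta_0(x)-H(c,x)\le\frac{S(x)}{2c}.$$
So the standard deviations of $H(c,X)$ and $\theta_0(X)$ differ by at most $\sigma_*/(2c)$. For $c\ge1$, their variances differ by at most $2\sigma_*^2/c$.

Put $\delta(c)=c+1+\theta_0-\Phi(c)$. Applying the inequality to $H(c,X)$ gives, for $c\ge2$,
$$\frac{\sigma_*^2(1-2/c)}{2(c+2)}\le\delta(c)\le\frac{\sigma_*^2(1+2/c)}{2c}.$$
As a geometric mean of concave functions, $\Phi$ is concave. Thus $\delta$ is convex and bounded, and hence nonincreasing. It follows that $\delta(c)\ge\delta(c+4)\ge\sigma_*^2/\{2(c+12)\}$ for all $c>0$. Also $\delta(c)\le\sigma_*^2/\{2(c-2)\}$ for $c>2$. With $r=1/s\le1$, these bounds give
$$\theta_0-\ell(s)=\inf_{c>0}\{(1-e^{-r})(c+1+\theta_0)+e^{-r}\delta(c)\}=\sigma_*\sqrt{2e^{-r}(1-e^{-r})}+O(r).$$
This equals $\sigma_*\sqrt{2r}+O(r)$, with absolute constants. ∎

## C Proof of Theorem 2

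Fix $b\in\mathcal B$. Put $e_a(x)=\mathbb E[Z(a)\mid x]+b_a(x)$ and $q(a\mid x)=e_a(x)/\{e_0(x)+e_1(x)\}$. Given $(\Omega_{i-1},X_i,A_i)$, the variable $\{Z_i+b_{A_i}(X_i)\}/q(A_i\mid X_i)$ has mean $e_0(X_i)+e_1(X_i)$, whichever arm was chosen. Its mean given $\Omega_{i-1}$ is therefore $1+\theta_0+c(b)$. So
$$M^b_t=\prod_{i\le t}\frac{Z_i+b_{A_i}(X_i)}{q(A_i\mid X_i)\{1+\theta_0+c(b)\}}$$
is a test martingale under every policy.

Empirical frequencies maximize the likelihood of the assignments, so $\prod_{i\le t}\hat\pi_t(A_i\mid X_i)\ge\prod_{i\le t}q(A_i\mid X_i)$. Hence $L_T>\theta_0$ implies $M_t^b>|\mathcal B|/\alpha$ for some $t$ and $b$. Ville's inequality and a union bound complete the proof. ∎

## D Proof of Theorem 3

### D.1 The Optimal Experiments Are Nested

**Lemma 4.** *Let $P$ be regular. Each $s\,\pi^*_s(a\mid x)$ is nondecreasing on $\{s\ge114/\sigma_*^2\}$. Without contexts, it is also nondecreasing on $\{s:\ell(s)\ge0\}$.*

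*Proof.* Let $0<U\le B$ have harmonic mean $h>0$, and put $V=h/U$. The quantity $w-1-\log w=\int_1^w(u-1)u^{-1}du$ lies between $(w-1)^2/\{2\max(1,w)\}$ and $(w-1)^2/\{2\min(1,w)\}$. Since $\mathbb EV=1$, this gives
$$\frac{\mathrm{Var}(U)}{2B^2}\le\mathbb E[-\log V]\le\frac{B\,\mathrm{Var}(V)}{2h}. \tag{12}$$

Use the notation of Lemma 2, so that $s\,\pi^*_s(a\mid x)=G_a/(rH)$. Both $s$ and $G_a(b_a(x),x)$ increase with $c$. It therefore suffices that $rH$ be nonincreasing in $c$, that is,
$$-r'/r\ge1/m(c,x)\quad\text{for all }x. \tag{13}$$
By (7) and (12), $-\rho_a'\ge2\rho_a/(1+b_a)$. Since $1/\rho'=1/\rho_0'+1/\rho_1'$, we obtain
$$-\rho'\ge\frac{2\rho}{c+2}. \tag{14}$$
Without contexts, $r=\rho$ and $m=c+1+\ell(s)$. So (14) implies (13) whenever $\ell(s)\ge0$.

With contexts, (12) applied to $U=m$ gives $\mathrm{Var}(W)/\bar m\ge2\kappa/(c+2)$. Also $W\ge c/(c+2)$. By (8) and (14),
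$$-r'\ge\frac{2c}{(c+2)^2}\,r.$$
For $c\ge5$ we have $2c^2\ge(c+2)^2$, so $-r'/r\ge1/c\ge1/m$. It remains to show that $r(5)\ge\sigma_*^2/114$.

Write $B=c+2$. The lower bound in (12) gives $\sum_a\sqrt{v(a,x)}\le B\sqrt{2\rho}$ and $\mathrm{Var}(m)\le2B^2\kappa$. Pinsker's inequality, applied to each tilted law, gives $|1+\theta_0(x)+c-m|\le\sqrt{2\rho}$. Therefore
$$\sigma_*^2\le2B^2\,\mathbb E\rho+\big(B\sqrt{2\kappa}+\sqrt{2\mathbb E\rho}\big)^2\le2(B^2+B+1)\,r.$$
At $c=5$ the last constant is 114. ∎

### D.2 Completing the Proof

For a regular law $R$, let $s_R$ be the infimum of those $s_1$ for which every $s\,\pi^*_s(a\mid x)$ is nondecreasing on $[s_1,\infty)$. Then $\bar\pi^R_s=\pi^*_{\max(s,s_R)}$ is a plan, and $\ell(\bar\pi_s^R,s;R)=\ell(s;R)$ for $s\ge s_R$. Apply Lemma 3 with these plans.

If $s>114/\sigma_*^2(P)$, the same inequality holds for $\hat P$ with probability tending to one. If there are no contexts and $\ell(s;P)>0$, then $\ell(s;\hat P)>0$ with probability tending to one. In either case Lemma 4 gives $s\ge s_{\hat P}$ on that event. Hence $L_{\lfloor sN\rfloor}\ge\ell(s;P)-o_{\mathbb P}(1)$.

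By Theorem 1(a), $L_{\lfloor sN\rfloor}\to\ell(s)$ in probability at each such $s$. Both sides are monotone in $s$, and $\ell$ is continuous with limit $\theta_0$. Also $\sup_tL_t\le\theta_0$ with probability at least $1-\alpha$. Convergence on a finite grid therefore gives the uniform statement. ∎

## E Proof of Theorem 4

### E.1 Part (a)

By Lemma 3, it suffices to find, for each regular law, a plan with $\ell(\bar\pi_{4s/3},4s/3)\ge\ell(s)$ for all $s$. We first show that any two targets are compatible, and then pass to all targets.

**A concave reformulation.** For $n\in\mathbb R_+^2$, write $|n|=n_0+n_1$ and define
$$F_s(n)=\max\Big\{\sum_an_a\,\mathbb E\log\frac{\lambda Z(a)+\beta_a}{n_a}:\ \lambda,\beta_0,\beta_1\ge0,\ \ \lambda(1+\ell(s))+\beta_0+\beta_1\le|n|\Big\}.$$
Terms with $n_a=0$ are zero. The objective is jointly concave, positively homogeneous and upper semicontinuous in $(n,\lambda,\beta)$. The feasible set is compact, because $1+\ell(s)>0$. Hence $F_s$ is concave, homogeneous and upper semicontinuous, and in particular superadditive. It is nonnegative, as we may take $\lambda=0$ and $\beta=n$. It is nonincreasing in $s$.

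A positive value requires $\lambda>0$, and we may take the constraint to be tight. Substituting $b_a=\beta_a/\lambda$ in (9) shows that
$$F_s(n)\ge1\ \Longrightarrow\ \ell(n/|n|,|n|)\ge\ell(s).$$
The same substitution, with the optimal shifts, gives $F_s(s\pi^*_s)\ge1$.

**Two targets.** Let $s'=qs$ with $q>1$. Put $w=s\pi^*_s$, $w'=s'\pi^*_{s'}$ and $u=\min(1,q/3)$. Define
$$n=uw+\frac{4/3-u}{q}\,w',\qquad n'=uw+\Big(\frac43-\frac uq\Big)w'.$$
Then $n\le n'$ coordinatewise, $|n|=4s/3$ and $|n'|=4s'/3$. Since $u/q\le1/3$, we have $F_{s'}(n')\ge1$. Since $F_s(w')\ge F_{s'}(w')\ge1$, we also have
$$F_s(n)\ge u+\frac{4/3-u}{q}\ge1.$$
The last inequality is immediate for $q\ge3$. For $q<3$ it is equivalent to $(q-2)^2\ge0$.

**All targets.** The set $\{y\in[0,4s/3]:F_s(4s/3-y,y)\ge1\}$ is a nonempty compact interval $[y_s^-,y_s^+]$. For $s<s'$, the preceding step shows that
$$y_s^-\le y_{s'}^+\qquad\text{and}\qquad y_{s'}^--\tfrac43(s'-s)\le y_s^+.$$
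As in McShane's Lipschitz extension, put
$$y(s)=\sup_{s'>0}\{y^-_{s'}-\tfrac43(s'-s)_+\}.$$
Then $y(s)\in[y_s^-,y_s^+]$, and $y$ is nondecreasing and $\tfrac43$-Lipschitz. The cumulative allocation $(4s/3-y(s),\,y(s))$ at time $4s/3$ is the required plan. ∎

### E.2 Part (b)

Let $J\ge3$ be an integer and $z=e^{-J^2}$. Under $P$, let $Z(0)=z$ and $Z(1)\sim\mathrm{Bernoulli}(1/J)$. Take $s_1=1/(2J)$ and $s_2=1/(J-1)$. In (2), letting the shifts tend to zero for $s_1$, and taking $(b_0,b_1)=(0,z)$ for $s_2$, gives
$$1+\ell(s_1)\ge ze^{-2J},\qquad 1+\ell(s_2)\ge e^{-(J-1)}z^{1-1/J}-z=(e-1)z.$$
Define two laws.

- Under $Q_1$, let $Z(0)\in\{0,z\}$ and $Z(1)\in\{0,1\}$ each have mean $ze^{-2J-1}$. The divergence is $2J+1$ in arm 0 and at most $J+3$ in arm 1.
- Under $Q_2$, let $Z(0)=z$ and $Z(1)\sim\mathrm{Bernoulli}(z/2)$. The divergence is 0 in arm 0 and at most $J$ in arm 1.

In both cases $\theta(Q_i)<\ell(s_i)$. Suppose a procedure attains both targets, and let $y=N^{-1}\sum_{t\le\gamma s_1N}\pi_t(0)$. By (4), with probability tending to one,
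$$(J+3)\gamma s_1+(J-2)y\ge1-\epsilon,\qquad J(\gamma s_2-y)\ge1-\epsilon.$$
Adding these and letting $\epsilon\to0$ gives
$$\gamma\Big(\frac{J+3}{2J}+\frac J{J-1}\Big)\ge2.$$
The bracket tends to $3/2$. So for $\gamma<4/3$ and large $J$, this is a contradiction. ∎

## F Proof of Theorem 5

Fix $s$ and a context $x$, and use the notation of Lemma 2. Let $d_a=\mathbb E[Z(a)\mid x]+b_a-m_a>0$. For small real $\epsilon\ne0$, modify $Q_s$ at $x$ alone by using the densities
$$V_1-\epsilon(1-V_1)/d_1\qquad\text{and}\qquad V_0+\epsilon(1-V_0)/d_0.$$
Since $\mathbb E[(1-V_a)Z(a)\mid x]=d_a$, the ATE does not change. Since $\mathbb E[(1-V_a)/V_a\mid x]=d_a/m_a$, the divergence changes by
$$\epsilon P(x)\Big\{\frac{\pi(1\mid x)}{m_1}-\frac{\pi(0\mid x)}{m_0}\Big\}+O(\epsilon^2).$$
Now mix in, with weight $\epsilon^2$, a law under which $Z(0)=Z(1)=0$. Call the result $Q^\epsilon$. Then $\theta(Q^\epsilon)=\theta(Q^{-\epsilon})<\ell(s)$. Uniformly in $\pi$,
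$$K(\pi,Q^\epsilon)\le\frac1s+\epsilon P(x)\Big(\frac1{m_0}+\frac1{m_1}\Big)\{\pi(1\mid x)-\pi^*_s(1\mid x)\}+O(\epsilon^2).$$

Suppose a betting procedure attains $\ell(s)$ at time $s$. Apply (5) to $\{Q^\epsilon,Q^{-\epsilon}\}$ with tolerance $\epsilon^2$. With probability tending to one,
$$\frac1N\sum_{t\le sN}|\pi_t(1\mid x)-\pi^*_s(1\mid x)|\le C|\epsilon|,$$
where $C$ does not depend on $\epsilon$. So the left side tends to zero in probability. If this holds at both $s_1$ and $s_2$, the triangle inequality over the rounds $t\le s_1N$ gives $\pi^*_{s_1}=\pi^*_{s_2}$, a contradiction.

For binary outcomes without contexts, let $p_a=\mathbb EZ(a)$. As $b\to0$, we have $\log m_a(b)=\log b+O(1)$ and $\rho_a(b)=-p_a\log b+O(1)$. Hence
$$\log\frac{\pi^*_s(1)}{\pi^*_s(0)}=\frac1s\Big(\frac1{p_0}-\frac1{p_1}\Big)+O(1)\qquad\text{as }s\to0.$$
By the inverse function theorem, the left side is real-analytic on $(0,\infty)$. If $p_0\ne p_1$, it is therefore constant on no open interval. ∎

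## G Proof of Theorem 6

In this appendix, $o(1)$ denotes a deterministic quantity that vanishes as $s\to\infty$.

Let $u(r)=\sup_b\{e^{-r}G_1(b)-b\}$. Formula (2) separates over the arms:
$$1+\ell(s)=u(1/s)+ze^{-1/s}.$$
By (7), for small $r$ the maximizer $b(r)$ solves $\rho_1(b)=r$. Write $m(r)=m_1(b(r))$. The corresponding tilted law has divergence $r$ and mean $u(r)=m(r)-b(r)$. Moreover $u'=-m$, the function $m$ is decreasing, and $m(r)\sim\sigma/\sqrt{2r}$ as $r\to0$.

For large $s$, define
$$p(s)=\frac z{m(1/s)}\sim\frac z\sigma\sqrt{\frac2s},\qquad \theta_s=u(1/s)+z-1-\frac{(1+\gamma)z}s.$$
Then $\ell(s)-\gamma z/s-\theta_s$ is positive and $O(s^{-2})$.

### G.1 Part (a)

We may assume $0\le\gamma<1$. Suppose a betting procedure attains $\ell(s)-\gamma z/s$ at all large $s$. Define $r_s$ by $u(r_s)+z-1=\theta_s$. Since $u'=-m$,
$$sr_s=1+(1+\gamma+o(1))\,p(s).$$
Fix $\epsilon\in(0,1)$. We use two laws with ATE $\theta_s$.

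Under $Q^0$, leave the control arm unchanged and tilt the treatment arm to divergence $r_s$. Then $K(\pi,Q^0)=\pi(1)r_s$.

Under $Q^1$, tilt the treatment arm to divergence $(1-\epsilon)r_s$. Relative to $Q^0$, this raises its mean by some $\Delta\le\epsilon r_s\,m((1-\epsilon)r_s)$. Compensate by setting $Z(0)=0$ with probability $\Delta/z$. For large $s$, the divergence in the control arm is
$$-\log(1-\Delta/z)\le\frac{(1+o(1))\,\epsilon r_s}{\sqrt{1-\epsilon}\;p(s)}\le\frac{\epsilon r_s}{(1-\epsilon)p(s)}.$$
Hence $K(\pi,Q^1)\le(1-\epsilon^2)r_s$ whenever $\pi(0)\le(1-\epsilon)^2p(s)$.

Apply (5) to $\{Q^0,Q^1\}$ with tolerance $1/s=o(p(s))$. For each large $s$, with probability tending to one as $\alpha\to0$, both of the following hold:
$$\frac1{sN}\sum_{t\le sN}\pi_t(0)\le(1+\gamma+o(1))\,p(s), \tag{15}$$
$$\frac1{sN}\#\{t\le sN:\pi_t(0)\le(1-\epsilon)^2p(s)\}\le\frac{3p(s)}{\epsilon^2}=o(1). \tag{16}$$

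Fix an integer $J$, split the first $sN$ rounds into $J$ equal blocks, and apply (16) at each time $is/J$. In block $i$, all but a fraction $o(1)$ of the rounds have
$$\pi_t(0)>(1-\epsilon)^2p(is/J)\sim(1-\epsilon)^2\sqrt{J/i}\;p(s).$$
Comparing with (15) and letting $s\to\infty$ gives
$$1+\gamma\ge(1-\epsilon)^2\sum_{i=1}^J(iJ)^{-1/2}.$$
The right side tends to 2 as $J\to\infty$ and $\epsilon\to0$. This contradicts $\gamma<1$. ∎

### G.2 Part (b)

Since $\gamma>1$ is arbitrary, it suffices to attain $\theta_s$ at all large $s$. Choose a large $s_0$ with $p(s_0)\le1/2$, and use the policy $\pi_t(0)=p(\max\{t/N,s_0\})$.

For $s\ge s_0$, write $b=b(1/s)$, $m=m(1/s)$ and $\Delta=(1+\gamma)z/s$. In rounds $t\le sN$, multiply the capital $M^{(s)}$ by
$$E_t=\mathbb 1[A_t=1]\,\frac{Z_t+b+\Delta}m+\mathbb 1[A_t=0]\Big(1+\frac{\pi_t(1)}{\pi_t(0)}\cdot\frac{Z_t-z}m\Big),$$
and leave it unchanged afterwards. In these rounds $\pi_t(0)\ge p(s)=z/m$, so $E_t\ge0$ for every possible outcome. Under any law $Q$,
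$$\mathbb E_Q[E_t\mid\Omega_{t-1}]=1+\pi_t(1)\{\theta(Q)-\theta_s\}/m.$$
So $M^{(s)}$ is a test supermartingale whenever $\theta(Q)\le\theta_s$.

Under $P$, control rounds have $E_t=1$. Also $G_1(b+\Delta)\ge G_1(b)+\Delta=e^{1/s}m+\Delta$. By the law of large numbers, $N^{-1}\log M^{(s)}_{\lfloor sN\rfloor}$ converges in probability to a limit that is at least
$$\Big(s-\int_0^sp(\max\{y,s_0\})\,dy\Big)\log\Big(e^{1/s}+\frac\Delta m\Big)=\{1-(2+o(1))p(s)\}\{1+(1+\gamma+o(1))p(s)\}.$$
This exceeds one for all large $s$.

Finally, choose positive weights $w_s$ that sum to one over the rationals $s\ge s_0$. Let $L_t$ be the supremum of $-1$ and of those $\theta_s$ for which $w_s\max_{i\le t}M_i^{(s)}\ge1/\alpha$. This is a betting procedure, with
$$M(\theta')=\sum_{s:\,\theta_s>\theta'}w_sM^{(s)}+\sum_{s:\,\theta_s\le\theta'}w_s,$$
and it is valid by Ville's inequality. It attains $\theta_s$ at every large rational time $s$. By monotonicity of $L_t$ and continuity of $\theta_s$, it does so at every large time. ∎
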